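# The imprecision retained by completely monotone inner approximations of lower probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how much of the imprecision of a lower probability on $n$ points can be kept when it is replaced by a dominating belief function. Imprecision is averaged over all events, so that keeping as much as possible amounts to minimising the Baroni–Vicig distance. We prove that every 2-monotone lower probability is dominated by a 2-additive belief function that retains at least a fraction $1/(10\sqrt{\ln n})$ of its imprecision. This order is optimal, even among all belief functions. Under coherence alone no positive fraction can be guaranteed for $n\ge4$, while under 3-monotonicity one half can always be retained. For 2-monotone models we also obtain a guarantee of order $(\ln n)^{-3/2}$ when the average is taken over any prescribed centred Gaussian distribution of gambles.

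**Keywords** Inner approximations · 2-Monotone capacities · Belief functions · Imprecision · Gaussian comparison

## 1 Introduction

Imprecise probability models form a hierarchy in which generality is traded for ease of use. Coherent lower probabilities (Walley, 1991) include the 2-monotone ones, and these include belief functions (Shafer, 1976), which can be represented by random sets. It is therefore common to approximate a model by one from a smaller class, either from the outside (Montes et al., 2018, 2019) or from the inside.

Inner approximations were studied systematically by Miranda et al. (2023). They showed that a closest dominating belief function, in the distance of Baroni and Vicig (2005), can be found by linear programming. They also showed that the decisions of the two models are similar provided this distance is small. This leaves open how large the distance can be. An inner approximation removes imprecision, and so supports conclusions that the available information did not support. How much imprecision must be removed for the sole purpose of obtaining a belief function?

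In this paper we answer the question up to constant factors. Our main result is that every 2-monotone lower probability on $n$ points has a completely monotone inner approximation retaining a fraction of order $1/\sqrt{\ln n}$ of its mean imprecision. Focal sets with at most two elements suffice. Larger focal sets do not improve the order: there are 2-monotone models that are almost vacuous on most events, but whose dominating belief functions are all almost precise on every event.

After some preliminaries in Sect. 2, we establish these results in Sect. 3, where we also discuss earlier work. Section 4 shows that the dependence on $n$ disappears under 3-monotonicity, and Sect. 5 passes from events to the gambles of a decision problem. Section 6 contains some final comments. The proofs and auxiliary results are collected in an Appendix.

## 2 Preliminary concepts

Throughout, $\mathcal X$ is a set with $n\ge2$ elements and $I_A$ is the indicator of $A\subseteq\mathcal X$. A *lower probability* is a monotone set function $\underline P$ with $\underline P(\emptyset)=0$ and $\underline P(\mathcal X)=1$. Its conjugate is $\overline P(A)=1-\underline P(A^c)$, and its *credal set* $\mathcal M(\underline P)$ consists of the probability measures that dominate it. It is *coherent* when it is the lower envelope of this set. In that case it extends to *gambles* $f\in\mathbb R^{\mathcal X}$ by
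$$\underline P(f)=\min_{P\in\mathcal M(\underline P)}P(f),\qquad \overline P(f)=\max_{P\in\mathcal M(\underline P)}P(f).$$
We call $\Delta_{\underline P}=\overline P-\underline P$ its *imprecision*, both on events and on gambles.

The Möbius transform $m_{\underline P}$ is determined by $\underline P(A)=\sum_{B\subseteq A}m_{\underline P}(B)$. For $k\ge2$, $\underline P$ is *$k$-monotone* if and only if (Chateauneuf & Jaffray, 1989)
$$\sum_{C\subseteq B\subseteq D}m_{\underline P}(B)\ge0\quad\text{whenever } C\subseteq D \text{ and } 2\le|C|\le k.\tag{1}$$
For $k=2$ this means that $\overline P$ is submodular. Then $\underline P$ is coherent and $\overline P(f)$ is the Choquet integral of $f$ with respect to $\overline P$ (Walley, 1981).

A lower probability $\underline Q$ is *completely monotone*, or a *belief function*, when $m_{\underline Q}\ge0$. The sets with positive mass are *focal*, and $\underline Q$ is *$j$-additive* when they have at most $j$ elements. For a belief function,
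$$\overline Q(A)=\sum_{B\cap A\ne\emptyset}m_{\underline Q}(B),\qquad \Delta_{\underline Q}(f)=\sum_{B\neq\emptyset}m_{\underline Q}(B)\Big(\max_Bf-\min_Bf\Big).\tag{2}$$
Thus $\Delta_{\underline Q}(A)$ is the total mass of the focal sets that $A$ *splits*, that is, those meeting both $A$ and $A^c$.

A coherent $\underline Q$ is an *inner approximation* of $\underline P$ if $\underline Q\ge\underline P$ on all events. As in Miranda et al. (2023), $\mathcal C^{ia}_\infty(\underline P)$ denotes the set of belief functions with this property, and the *BV-distance* is $d_{\rm BV}(\underline P,\underline Q)=\sum_{A}|\underline P(A)-\underline Q(A)|$.

## 3 Inner approximations of 2-monotone lower probabilities

### 3.1 The retained imprecision

**Definition 1** The *mean imprecision* of a coherent lower probability $\underline P$ is
$$\iota(\underline P)=2^{-n}\sum_{A\subseteq\mathcal X}\Delta_{\underline P}(A).$$
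When it is positive, the *retained fraction* is
$$\rho(\underline P)=\max\big\{\iota(\underline Q)/\iota(\underline P)\mid \underline Q\in\mathcal C^{ia}_\infty(\underline P)\big\}.$$
We write $\rho_k(n)$ for the infimum of $\rho(\underline P)$ over the $k$-monotone lower probabilities on $n$ points with $\iota(\underline P)>0$.

If $U$ is a uniformly distributed random event, conjugacy gives
$$\iota(\underline P)=1-2\,\mathbb E\,\underline P(U)=2\,\mathbb E\,\overline P(U)-1.$$
Consequently, any $\underline Q\in\mathcal C^{ia}_\infty(\underline P)$ satisfies
$$d_{\rm BV}(\underline P,\underline Q)=2^{n-1}\big(\iota(\underline P)-\iota(\underline Q)\big),\qquad \iota(\underline Q)=\sum_{B\ne\emptyset}m_{\underline Q}(B)\big(1-2^{1-|B|}\big).\tag{3}$$
Hence $\rho(\underline P)$ is attained precisely by the solutions of the linear programme in Miranda et al. (2023, Prop. 3(ii)). Under coherence alone, these may retain nothing.

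**Example 1** Let $\underline P$ be the lower envelope of $(0.25,0.25,0.25,0.25)$ and $(0.2,0.2,0.3,0.3)$, as in Miranda et al. (2023, Ex. 2). The events $\{x_1,x_3\}$ and $\{x_1,x_4\}$ have imprecision zero, and every set with two or more elements is split by one of them. So all dominating belief functions are probability measures, and $\rho(\underline P)=0$. ♦

We can enlarge $\mathcal X$ with *null points*, by giving each event $A$ of the larger space the value $\underline P(A\cap\mathcal X)$. This preserves $k$-monotonicity and $\iota$. It also preserves $\rho$, because the focal sets of a dominating belief function must lie in $\mathcal X$. Therefore Example 1 extends to all $n\geq4$, and $\rho_k(n)$ is non-increasing in $n$.

### 3.2 Summary of related results

The belief functions dominating a capacity were studied by Miranda et al. (2006) and Grabisch and Miranda (2008), with an emphasis on the structure of this set. We are not aware of an earlier guarantee on the imprecision they retain. Multiplicative approximation on *every* event is too much to ask for: approximating monotone submodular functions by coverage functions, which are unnormalised plausibilities, can cost a polynomial factor (Devanur et al., 2013).

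The closest results come from submodular maximisation. Chekuri et al. (2026) bound the maximum of a symmetric submodular function that vanishes at $\emptyset$ by the sum of its values on any family that separates points. This gives a logarithmic factor; see also Razborov (1992). They also use Reed–Muller codes to show that a pairwise independent random set can miss the maximum by a factor of order $\sqrt{\ln n}$. We use their example for our negative result.

Adamczyk et al. (2026) construct good families of sets by means of the Gaussian comparison inequality for submodular functions (see Müller & Scarsini, 2000). Our positive result also rests on a comparison of this type. The difficulty here is that we cannot choose the family of events: we have to handle every weighted family that appears in the dual problem below.

### 3.3 A formula in terms of balanced weights

Let $y=(y_A)$ be non-negative weights on the events $A\ne\emptyset,\mathcal X$. They are *balanced* if $\sum_Ay_AI_A$ is a constant $\beta_y$. For such weights, put
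$$\kappa(y)=\sum_Ay_A\overline P(A)-\beta_y,\qquad d_y(x,x')=\sum_Ay_A\,|I_A(x)-I_A(x')|.$$
Given a non-negative function $c$ on the unordered pairs of distinct points, let $s_c(\underline P)$ be the maximum of
$$\sum_{\{x,x'\}}c(x,x')\,m_{\underline Q}(\{x,x'\})$$
over the 2-additive $\underline Q\in\mathcal C^{ia}_\infty(\underline P)$. For $c\equiv1$ we write $s(\underline P)$.

**Proposition 1** *Let $\underline P$ be a coherent lower probability.*

*(i) It holds that $s_c(\underline P)=\min\{\kappa(y)\mid y\text{ balanced},\ d_y\ge2c\}$. The minimum is attained by weights with at most $n^2$ non-zero entries.*

*(ii) Every $\underline Q\in\mathcal C^{ia}_\infty(\underline P)$ satisfies $\sum_{|B|\ge2}m_{\underline Q}(B)\le s(\underline P)$, and*
$$\tfrac12\,s(\underline P)\le\max_{\underline Q\in\mathcal C^{ia}_\infty(\underline P)}\iota(\underline Q)\le s(\underline P).$$

The quantity $\kappa(y)$ also appears in the formula for the pari mutuel incenter radius (Miranda et al., 2023, Thm. 12). There it is normalised by $\beta_y$, and here by how well the weights separate points.

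**Example 2** On three points, let $\underline P$ be $0$ on singletons and $1/2$ on pairs, so that $\iota(\underline P)=3/8$. Unit weights on the singletons have $d_y\equiv2$ and $\kappa(y)=1/2$. The belief function with mass $1/6$ on each singleton and each pair dominates $\underline P$, whence $s(\underline P)=1/2$. It retains two thirds of the mean imprecision. ♦

### 3.4 The worst case

Our main result says that, under 2-monotonicity, weights that separate all points well cannot have a small value of $\kappa$.

**Theorem 2** *For every 2-monotone lower probability $\underline P$ on $n\ge2$ points there is a 2-additive belief function $\underline Q\ge\underline P$ such that*
$$\iota(\underline Q)\ge\frac{\iota(\underline P)}{10\sqrt{\ln n}}.$$

To see that the order is optimal, take $n\ge8$ and let $r\geq1$ be the largest integer with $2^{2r+1}\le n$. For $A\subseteq\mathbb F_2^{2r+1}$, let $\operatorname{rk}(A)$ be the dimension of the space of restrictions to $A$ of the polynomials over $\mathbb F_2$ of degree at most $r$. This is the rank function of a matroid of rank $4^r$. Hence $\overline P_n(A)=\operatorname{rk}(A)/4^r$ is the conjugate of a 2-monotone lower probability $\underline P_n$, which we extend to $n$ points by adding null points.

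**Theorem 3** *For every $n\ge8$, every $\underline Q\in\mathcal C^{ia}_\infty(\underline P_n)$ and every gamble $f$ with values in $[0,1]$,*
$$\Delta_{\underline Q}(f)\le\frac2{\sqrt{\ln n}}.$$
*On the other hand, $\iota(\underline P_n)\ge1/2$, and $\iota(\underline P_n)\to1$ as $n\to\infty$.*

**Corollary 4** *For every $n\ge2$,*
$$\frac1{10\sqrt{\ln n}}\le\rho_2(n)\le\frac4{\sqrt{\ln n}}.$$
*Moreover, $2^{-n}\min\{d_{\rm BV}(\underline P_n,\underline Q)\mid\underline Q\in\mathcal C^{ia}_\infty(\underline P_n)\}\to1/2$.*

Any single probability measure in the credal set is at normalised BV-distance at most $1/2$ from the original model. In this absolute sense, the best dominating belief function can be asymptotically no better than a precise probability.

## 4 Higher orders of monotonicity

One further order of monotonicity removes the dependence on $n$. The approximation used in the next result is due to Grabisch and Miranda (2008); what we add are the two estimates.

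**Theorem 5** *Let $k\ge3$. Every $k$-monotone lower probability $\underline P$ is dominated by a $(k-1)$-additive belief function $\underline Q$ with $\iota(\underline Q)\ge(1-2^{2-k})\,\iota(\underline P)$. Furthermore,*
$$1-2^{2-k}\le\lim_{n\to\infty}\rho_k(n)\le1-2^{3-2k}.$$

Thus some loss is unavoidable at every finite order, but it decreases exponentially with $k$.

## 5 Decision making and random gambles

Suppose that we must choose between a gamble $f$ and a sure amount $t$. Under maximality, interval dominance or E-admissibility (Troffaes, 2007), both alternatives are optimal when $\underline P(f)<t<\overline P(f)$, and only one is optimal outside the closed interval. So $\Delta_{\underline P}(f)$ is the length of the range of prices at which the model leaves the choice open.

If the approximation has to be selected before the gamble is known, it is natural to average this length over a distribution of gambles. For a random gamble $G$, let
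$$\iota_G(\underline P)=\mathbb E\,\Delta_{\underline P}(G).$$

**Theorem 6** *Let $\underline P$ be a 2-monotone lower probability on $n\ge2$ points, and let $G$ be a centred Gaussian vector in $\mathbb R^{\mathcal X}$.*

*(i) If the coordinates of $G$ are independent and standard, there is a 2-additive belief function $\underline Q\ge\underline P$ with*
$$\iota_G(\underline Q)\ge\frac{\iota_G(\underline P)}{8\sqrt{\ln n}}.$$
*The order is optimal: for $n\geq8$, every $\underline Q\in\mathcal C^{ia}_\infty(\underline P_n)$ satisfies $\iota_G(\underline Q)\le400\,\iota_G(\underline P_n)/\sqrt{\ln n}$.*

*(ii) For an arbitrary covariance matrix, there is a 2-additive belief function $\underline Q\ge\underline P$, depending on that matrix, with*
$$\iota_G(\underline Q)\ge\frac{\iota_G(\underline P)}{250\,(\ln n)^{3/2}}.$$

The credal set of a 2-additive belief function is a zonotope, that is, a Minkowski sum of segments. Geometrically, part (i) says that the core of a convex capacity contains a zonotope, with edges parallel to those of the probability simplex, that has a fraction $1/(8\sqrt{\ln n})$ of its mean width.

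Part (ii) allows singular covariances, so it covers any single prescribed gamble. Some condition on the distribution is needed. If $\underline P$ is vacuous and $G$ is the indicator of a uniformly chosen point, a 2-additive belief function retains at most a fraction $2/n$.

## 6 Concluding remarks

### 6.1 Summary

Table 1 collects our results on mean imprecision. They apply to every optimal solution of the linear programme of Miranda et al. (2023) for belief functions.

**Table 1** Worst-case fraction retained by the best dominating belief function

| Initial model | Retained fraction | Reference |
|---|---|---|
| Coherent, $n\ge4$ | $0$ | Example 1 |
| 2-monotone | $\Theta(1/\sqrt{\ln n})$ | Corollary 4 |
| $k$-monotone, $k\ge3$, $n\to\infty$ | Between $1-2^{2-k}$ and $1-2^{3-2k}$ | Theorem 5 |

### 6.2 Future research

We have not tried to optimise the constants, and the upper bound in Corollary 4 is informative only for large $n$. The exact limits in Theorem 5 remain open, and we do not know whether the exponent $3/2$ in Theorem 6(ii) can be lowered to $1/2$. Finally, the approximation in Theorem 2 solves a linear programme with only $n(n+1)/2$ variables, but with exponentially many constraints. It would be useful to identify subclasses for which it can be computed efficiently.

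## Appendix A. Proofs

**Proof of Proposition 1** (i) Consider variables $m(B)$ for $1\le|B|\le2$, non-negative on pairs and unrestricted on singletons. We maximise $\sum c(x,x')m(\{x,x'\})$ subject to
$$\sum_Bm(B)=1,\qquad\sum_{B\cap A\ne\emptyset}m(B)\le\overline P(A)\quad\forall A\ne\emptyset,\mathcal X.$$
The constraint for $A=\mathcal X\setminus\{x\}$ implies $m(\{x\})\ge0$. The feasible points are therefore exactly the 2-additive elements of $\mathcal C^{ia}_\infty(\underline P)$. They form a compact set, which is non-empty because it contains $\mathcal M(\underline P)$.

The dual programme minimises $\sum_Ay_A\overline P(A)-\beta$ over $y\ge0$ and $\beta\in\mathbb R$, subject to
$$\sum_{A\ni x}y_A=\beta\quad\forall x,\qquad\sum_{A\cap\{x,x'\}\ne\emptyset}y_A-\beta\ge c(x,x')\quad\forall x\ne x'.$$
The equalities say that $y$ is balanced. Since $\max(a,b)=(a+b+|a-b|)/2$, the left-hand side of each inequality is then $d_y(x,x')/2$. Strong duality gives the formula. As $\beta\geq0$ holds automatically, the dual has an optimal basic solution, and this has at most $n+\binom n2\le n^2$ non-zero entries.

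(ii) Move the mass of each focal set $B$ with $|B|\ge2$ to a pair contained in $B$. The result is a 2-additive belief function that dominates $\underline Q$, which proves the first claim. The second follows from Eq. (3). □

The next lemma is the key step. We would like to compare a random combination of the events $A$ with a Gaussian vector. However, $\kappa(y)$ involves $\overline P(A)$ and gives no direct control of $\overline P(A^c)$, so the coefficients must be non-negative. We use gamma coefficients, whose integration by parts formula provides a random substitute for the covariance. The interpolation follows the usual proof of the Sudakov–Fernique inequality; for comparisons with such random covariances, see Nourdin et al. (2014).

For a centred Gaussian vector $G$, write $d_G(x,x')=\big(\mathbb E(G_x-G_{x'})^2\big)^{1/2}$.

**Lemma 7** *Let $\underline P$ be 2-monotone, let $G$ be a centred Gaussian vector with non-singular covariance, and put $W=\mathbb E\,\overline P(G)$. Let $A_1,\dots,A_N$ be events and $\lambda_j,a_j>0$ numbers such that $\sum_j\lambda_ja_jI_{A_j}$ is a constant $b$. Let $\xi_j$ be independent gamma variables with shape $a_j$ and scale $1$, and define*
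$$R=\min_{x\ne x'}\frac{\sum_j\lambda_j^2\,\xi_j\,|I_{A_j}(x)-I_{A_j}(x')|}{d_G(x,x')^2}.$$
*Then, for every $\sigma>0$,*
$$\sum_j\lambda_ja_j\overline P(A_j)-b\ \ge\ \sigma W\Pr(R\ge\sigma^2).$$

**Proof** Write $h(z)=\overline P(z)$ for $z\in\mathbb R^{\mathcal X}$. This function is sublinear and Lipschitz, and $h(z+t\mathbf 1)=h(z)+t$. Its gradient exists almost everywhere and belongs to $\mathcal M(\underline P)$. It also satisfies
$$h(z\vee z')+h(z\wedge z')\le h(z)+h(z'),$$
as we see by applying the submodularity of $\overline P$ to the level sets in the Choquet integral. By Jensen's inequality, $W\ge0$.

Take the $\xi_j$ independent of $G$, and let
$$Z=\sum_j\lambda_j(\xi_j-a_j)I_{A_j}=\sum_j\lambda_j\xi_jI_{A_j}-b.$$
Since $\xi_j\ge0$, sublinearity gives
$$\mathbb E\,h(Z)\le\sum_j\lambda_ja_j\overline P(A_j)-b.\tag{A.1}$$
It remains to bound $\mathbb E\,h(Z)$ from below.

*Smoothing.* For $\tau>0$, let $H_\tau(z)=\mathbb E\,h(z+\tau G)$. This function is smooth, with $\nabla H_\tau(z)=\mathbb E\,\nabla h(z+\tau G)$. If $\Gamma$ is the covariance of $G$, differentiating the Gaussian density gives
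$$\partial_x\partial_{x'}H_\tau(z)=\tau^{-1}\,\mathbb E\big[\partial_xh(z+\tau G)\,(\Gamma^{-1}G)_{x'}\big].\tag{A.2}$$
In particular, the first and second derivatives of $H_\tau$ are bounded.

The function $H_\tau$ inherits submodularity from $h$, so $w_{xx'}(z):=-\partial_x\partial_{x'}H_\tau(z)\ge0$ for $x\ne x'$. Since $H_\tau(z+t\mathbf 1)=H_\tau(z)+t$, the rows of its Hessian sum to zero. Therefore
$$v^{\top}\nabla^2H_\tau(z)\,v=\sum_{\{x,x'\}}w_{xx'}(z)\,(v_x-v_{x'})^2\quad\forall v\in\mathbb R^{\mathcal X}.\tag{A.3}$$
Put $V_\tau(z)=\sum_{\{x,x'\}}w_{xx'}(z)\,d_G(x,x')^2$. By (A.3), this equals $\operatorname{tr}(\Gamma\,\nabla^2H_\tau(z))$. Using (A.2), and then the fact that $\nabla h\in\mathcal M(\underline P)$, we obtain
$$0\le\tau V_\tau(z)=\mathbb E\langle G,\nabla h(z+\tau G)\rangle\le\mathbb E\,h(G)=W\quad\forall z.\tag{A.4}$$

*Interpolation.* For $\theta\in[0,\pi/2]$, let
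$$Z_\theta=Z\sin\theta+\sigma G\cos\theta,\qquad\varphi(\theta)=\mathbb E\,h(Z_\theta).$$
The function $\varphi$ is Lipschitz, with $\varphi(0)=\sigma W$ and $\varphi(\pi/2)=\mathbb E\,h(Z)$. Fix $\theta\in(0,\pi/2)$, and put $\tau=\sigma\cos\theta$ and $V=V_\tau(Z\sin\theta)$. As $Z_\theta$ has a density, dominated convergence gives
$$\varphi'(\theta)=\cos\theta\;\mathbb E\langle Z,\nabla h(Z_\theta)\rangle-\sigma\sin\theta\;\mathbb E\langle G,\nabla h(Z_\theta)\rangle.$$
Conditioning on $Z$ and using (A.4), the second expectation equals $\tau\,\mathbb E V$.

For the first one, recall that a gamma variable $\xi$ with shape $a$ satisfies
$$\mathbb E[(\xi-a)F(\xi)]=\mathbb E[\xi F'(\xi)]$$
for every bounded smooth $F$ with bounded derivative. This follows by integrating by parts, since $(t^ae^{-t})'=(a-t)t^{a-1}e^{-t}$. We apply it to each $\xi_j$ with the others fixed:
$$\begin{aligned}\mathbb E\langle Z,\nabla h(Z_\theta)\rangle&=\sum_j\lambda_j\,\mathbb E\big[(\xi_j-a_j)\langle I_{A_j},\nabla H_\tau(Z\sin\theta)\rangle\big]\\&=\sin\theta\;\mathbb E\sum_j\lambda_j^2\,\xi_j\,I_{A_j}^{\top}\nabla^2H_\tau(Z\sin\theta)\,I_{A_j}\\&\ge\sin\theta\;\mathbb E[RV].\end{aligned}$$
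The last step uses (A.3), the non-negativity of the $w_{xx'}$ and the definition of $R$.

By (A.4), $0\le V\le W/(\sigma\cos\theta)$. Since $R\ge0$, we deduce that
$$\varphi'(\theta)\ge\sin\theta\cos\theta\;\mathbb E[(R-\sigma^2)V]\ge-\sigma W\sin\theta\,\Pr(R<\sigma^2).$$
Integrating over $[0,\pi/2]$ gives $\mathbb E\,h(Z)\ge\sigma W\Pr(R\ge\sigma^2)$. Together with (A.1), this proves the lemma. □

We shall use two elementary estimates. First, if $\xi$ is a gamma variable with scale $1$ and shape at least $a$, then
$$\Pr(\xi<a/4)\le e^{3a/4}\,\mathbb E\,e^{-3\xi}\le e^{3a/4}\,4^{-a}\le e^{-a/2}.\tag{A.5}$$
Second, let $G$ be a standard Gaussian vector and $U=\{x\mid G_x>0\}$. Then $U$ is uniform and $\mathbb E[G\mid U]=\sqrt{2/\pi}\,(2I_U-1)$. Jensen's inequality yields
$$\mathbb E\,\overline P(G)\ge\sqrt{2/\pi}\,\big(2\,\mathbb E\,\overline P(U)-1\big)=\sqrt{2/\pi}\;\iota(\underline P).\tag{A.6}$$

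**Proof of Theorem 2** By Proposition 1, there are balanced weights $y$ with $d_y\ge2$ and $\kappa(y)=s(\underline P)$. Let $T=3\ln n$. We apply Lemma 7 with a standard Gaussian $G$, the events $A$ with $y_A>0$, coefficients $\lambda_A=1$ and shapes $a_A=Ty_A$. The left-hand side in the lemma is $Ts(\underline P)$.

For each pair $\{x,x'\}$, the numerator in the definition of $R$ is a gamma variable with shape $Td_y(x,x')\ge2T$, and the denominator is $2$. By (A.5) and the union bound,
$$\Pr(R<T/4)\le\binom n2e^{-T}=\frac{n-1}{2n^2}\le\frac18.$$
Taking $\sigma=\sqrt T/2$, we obtain
$$s(\underline P)\ge\frac{7\,\mathbb E\,\overline P(G)}{16\sqrt{3\ln n}}.\tag{A.7}$$
A 2-additive $\underline Q$ attaining $s(\underline P)$ has $\iota(\underline Q)=s(\underline P)/2$. The result now follows from (A.6), because $7\sqrt{2/\pi}/(32\sqrt3)>1/10$. □

**Proof of Theorem 3** Null points play no role, so we work on $\mathbb F_2^{2r+1}$. Let $\varepsilon_r=\binom{2r}r4^{-r}$. The classical bound $\varepsilon_r\le(3r+1)^{-1/2}$ and the inequalities $\ln n<(2r+3)\ln2\le3r+1$ give
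$$\varepsilon_r\le1/\sqrt{\ln n}.\tag{A.8}$$

We recall two facts from the proof of Chekuri et al. (2026, Thm. 2.12).

- Every affine hyperplane $H$ has rank $\sum_{i\le r}\binom{2r}i=4^r(1+\varepsilon_r)/2$. Its complement is also an affine hyperplane, so $\Delta_{\underline P_n}(H)=\varepsilon_r$.
- The polynomials of degree at most $r$ form a self-dual code, so the complement of a basis of the matroid is again a basis. Any basis $A_0$ therefore has $\Delta_{\underline P_n}(A_0)=1$.

Let $\underline Q\in\mathcal C^{ia}_\infty(\underline P_n)$. Choose $u\in\mathbb F_2^{2r+1}$ uniformly and put $H_u=\{x\mid u\cdot x=0\}$, which is a hyperplane or the whole space. It splits any given set with at least two elements with probability at least $1/2$. Hence
$$\frac12\sum_{|B|\ge2}m_{\underline Q}(B)\le\mathbb E\,\Delta_{\underline Q}(H_u)\le\mathbb E\,\Delta_{\underline P_n}(H_u)\le\varepsilon_r.$$
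The first claim follows from (2) and (A.8).

The function $\Delta_{\underline P_n}(A)=\overline P_n(A)+\overline P_n(A^c)-1$ is non-negative, symmetric and submodular. The mean of such a function is at least half its maximum (Feige et al., 2011). Thus $\iota(\underline P_n)\ge1/2$.

For the limit, we use that these Reed–Muller codes, of rate $1/2$, achieve the capacity of the erasure channel under block decoding (Kudekar et al., 2017). This means that, for fixed $\eta\in(0,1/2)$, a set containing each point independently with probability $1/2+\eta$ has full rank with probability tending to $1$ as $r\to\infty$. A uniform event $U$ is obtained from such a set by deleting $\eta\,2^{2r+1}$ points on average, and each deletion lowers the rank by at most one. So $\mathbb E\,\overline P_n(U)\ge1-2\eta-o(1)$. As $\eta$ is arbitrary, $\iota(\underline P_n)\to1$. □

**Proof of Corollary 4** The lower bound is Theorem 2. The upper bound follows from Theorem 3 when $n\ge8$, and it exceeds $1$ when $n<8$. The limit follows from Theorem 3 and Eq. (3). □

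**Proof of Theorem 5** Write $m=m_{\underline P}$ and order $\mathcal X$ linearly. For $|C|=k-1$, let $C^+$ be the set of points greater than $\max C$, and define
$$g_C(S)=\sum_{C\subseteq B\subseteq C\cup S}m(B)\quad\forall S\subseteq C^+.$$
By (1), $g_C\ge0$. Applying (1) to $C\cup\{x\}$ shows that $g_C$ is non-decreasing in $S$. Grouping the sets $B$ according to their first $k-1$ elements, we get
$$\underline P(A)=\sum_{B\subseteq A,\,|B|\le k-2}m(B)+\sum_{C\subseteq A,\,|C|=k-1}g_C(A\cap C^+).\tag{A.9}$$

Give mass $m(B)\geq 0$ to each $B$ with $|B|\le k-2$, and mass $g_C(C^+)$ to each $C$ with $|C|=k-1$. By (A.9), these masses sum to one and define a belief function $\underline Q\ge\underline P$. Put
$$\alpha=\sum_{1\le|B|\le k-2}m(B)\big(1-2^{1-|B|}\big)\ge0,\qquad\mu=\sum_Cg_C(C^+).$$
Then $\iota(\underline Q)=\alpha+(1-2^{2-k})\mu$. Dropping the last sum in (A.9) gives $\iota(\underline P)=1-2\,\mathbb E\,\underline P(U)\le\alpha+\mu$. This proves the first claim and the lower bound on the limit, which exists because $\rho_k(n)$ is non-increasing.

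For the upper bound, let $n=2q$ with $q\ge k$. Define $\psi(t)=\binom{t-q}{k-1}$ for $t\ge q$ and $\psi(t)=0$ otherwise, and let $\underline P(A)=\psi(|A|)/\psi(n)$. The sum in (1) is the forward difference of order $|C|$ of $\psi/\psi(n)$ at $|D\setminus C|$. By Pascal's rule, the differences of order at most $k$ are non-negative, so $\underline P$ is $k$-monotone. Also $\underline P(A)\le\max\{|A|-q,0\}/q$, whence $\iota(\underline P)\to1$ as $q\to\infty$.

Since $\overline P(\{x\})=(k-1)/q$, any $\underline Q\in\mathcal C^{ia}_\infty(\underline P)$ satisfies
$$\sum_Bm_{\underline Q}(B)\,|B|=\sum_x\overline Q(\{x\})\le2(k-1).$$
By (3) and Jensen's inequality, $\iota(\underline Q)\le1-2^{3-2k}$. □

**Proof of Theorem 6** Let $W=\mathbb E\,\overline P(G)$. By the symmetry of $G$, we have $\iota_G(\underline P)=2W$. By (2), the largest value of $\iota_G(\underline Q)$ over the 2-additive $\underline Q\in\mathcal C^{ia}_\infty(\underline P)$ is $\sqrt{2/\pi}\,s_{d_G}(\underline P)$.

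(i) Here $d_G\equiv\sqrt2$, so this value is $2s(\underline P)/\sqrt\pi$. The lower bound follows from (A.7), because $7/(16\sqrt{3\pi})>1/8$.

For the upper bound, let $\underline Q\in\mathcal C^{ia}_\infty(\underline P_n)$. We show that large focal sets have little mass. Fix $j\ge1$ and let $\Lambda:\mathbb F_2^{2r+1}\to\mathbb F_2^j$ be a uniformly random linear map. Its non-empty fibres are $2^i$ affine subspaces of codimension $i$, for some $i\le j$. Let $S_l$ denote a binomial variable with parameters $l$ and $1/2$. Summing $\overline Q\le\overline P_n$ over the fibres gives
$$\sum_Bm_{\underline Q}(B)\,|\Lambda(B)|\le2\Pr(S_{2r+1-i}\le r)\le2\Pr(S_{2r+1}\le r+j)\le1+2j\varepsilon_r,$$
since each value of $S_{2r+1}$ has probability at most $\varepsilon_r$.

In a set of $2^j$ points, the expected number of ordered pairs with equal images, diagonal pairs included, is $2^{j+1}-1$. By the Cauchy–Schwarz and Jensen inequalities, every $B$ with $|B|\ge2^j$ satisfies
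$$\mathbb E|\Lambda(B)|\ge\frac{4^j}{2^{j+1}-1}\ge1+\frac{2^j}6.$$
These sets therefore have total mass at most $12j2^{-j}\varepsilon_r$.

If $2^j\le|B|<2^{j+1}$, the expected range of $G$ on $B$ is at most $2\sqrt{2\ln|B|}\le4j$. By (2),
$$\iota_G(\underline Q)\le48\,\varepsilon_r\sum_{j\ge1}j^22^{-j}=288\,\varepsilon_r.$$
Finally, $\iota_G(\underline P_n)\ge\sqrt{2/\pi}$ by (A.6) and Theorem 3. The claim follows from (A.8).

(ii) Assume first that the covariance is non-singular. By Proposition 1, there are balanced weights $y$ with at most $n^2$ non-zero entries, $d_y\ge2d_G$ and $\kappa(y)=s_{d_G}(\underline P)$. Put
$$T=12\ln n,\qquad L=\lceil2\log_2n\rceil+2\le5\log_2n.$$
For each $A$ with $y_A>0$, the interval $J_A=(y_A/2,\,2^{L-1}y_A]$ contains exactly $L$ numbers of the form $\lambda=2^i$ with $i\in\mathbb Z$. We apply Lemma 7 with one term for each such pair $(A,\lambda)$, with event $A$, coefficient $\lambda$ and shape $Ty_A/\lambda$. The constant $b$ is $LT\beta_y$, and the left-hand side in the lemma is $LT\kappa(y)$.

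Fix a pair $\{x,x'\}$ and let $\delta=d_y(x,x')>0$. Let $\lambda$ be the power of two in $(\delta/2,\delta]$, so that $\lambda\ge d_G(x,x')$. Every $A$ with $y_A>0$ that splits the pair satisfies $y_A\le\delta<2\lambda$. Hence $\lambda\in J_A$, unless
$$y_A<2^{1-L}\lambda\le\delta/(2n^2).$$
These exceptional events have total weight at most $\delta/2$. The sum of the variables $\xi_{A,\lambda}$ over the remaining splitting events is thus a gamma variable with shape at least $T\delta/(2\lambda)\ge T/2$. By (A.5), it is at least $T/8$ except with probability $e^{-T/4}=n^{-3}$.

The union bound over pairs gives $\Pr(R\ge T/8)\ge7/8$. Taking $\sigma^2=T/8$ in Lemma 7, we conclude that
$$\sqrt{2/\pi}\;s_{d_G}(\underline P)\ge\sqrt{2/\pi}\;\frac{7W}{8L\sqrt{96\ln n}}\ge\frac{2W}{250\,(\ln n)^{3/2}}.$$

If the covariance is singular, apply this to $G+\eta G'$, where $G'$ is an independent standard Gaussian vector. For every coherent lower probability, $\iota_{G+\eta G'}$ and $\iota_G$ differ by at most $2\eta\,\mathbb E\max_x|G'_x|$. The maxima over the 2-additive inner approximations therefore converge as $\eta\to0$, and the inequality passes to the limit. □
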